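# Prevalence Bounds from Imperfect Reference Tests: All Possible Identified Sets and the Cost of Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A screening test is usually validated against a reference that makes errors of its own. For binary tests and a binary health status, Obradović (2024) bounds prevalence in a screened population in closed form, assuming that reference performance is known and that test performance extrapolates. This paper determines how far that result extends to $K$ health statuses. Allowing the tests any finite numbers of outcomes, I characterize exactly which subsets of the simplex are sharp identified sets. They have up to $K!$ connected components, or $K!/2$ when every compatible performance matrix has full rank, and both numbers are attained. Sharp bounds can be computed by linear programming over each of the $K!$ rankings of the statuses. Under the Strong Exponential Time Hypothesis, no smaller power of $K!$ suffices, even to distinguish point identification from nearly uninformative bounds. Suppose next that both tests have $K$ outcomes and error rates at most $\varepsilon\le1/4$, and that screening results differ between the populations by at most $\tau$ in total variation. Unless $\mathrm P=\mathrm{NP}$, the best worst-case polynomial-time error in the bounds is then of exact order $\varepsilon\tau$. It is of exact order $\varepsilon^2\tau$ when the screening data refute no compatible performance matrix.

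KEYWORDS: Prevalence, partial identification, gold standard bias, label shift, computational complexity

JEL classification codes: C14, C63, I10

## 1 Introduction

Screening programs infer the prevalence of a condition from the results of an imperfect *index* test. The required error rates come from a performance study, which compares the index test with a *reference* test. If the reference is also imperfect and the two tests may err together, the study leaves the error rates partially identified. This uncertainty carries over to prevalence.

Obradović (2024) analyzes the binary case. Sensitivity and specificity lie on a known line segment. If the test is informative throughout the segment, the identified set for prevalence is an interval determined by the segment's endpoints. The interval can be much shorter than the one obtained by bounding sensitivity and specificity separately.

Many applications involve more than two statuses. Verbal autopsies distinguish dozens of causes of death, and classifiers sort records into hundreds of categories. It is natural to ask whether the joint restrictions on error rates still deliver simple sharp bounds. This paper gives three answers, each with matching upper and lower bounds.

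First, I find every set that can arise. Rank the $K$ statuses by the ratio of their prevalence in the screened population to their prevalence in the study. The identified set is convex within each ranking, and a second condition links each ranking to its reverse. Theorem 1 shows that every finite union of polytopes with these two properties is an identified set for some tests with finitely many outcomes. The reference can be arbitrarily accurate. An informative test can leave $K!/2$ isolated possibilities, so the binary interval reflects the fact that $2!/2=1$.

Second, I determine the cost of sharpness. Linear programming within each ranking gives the sharp bounds. Theorem 2 shows that, under the Strong Exponential Time Hypothesis, the factor $K!$ cannot be replaced by a smaller power of itself. This holds even if the test is informative and prevalence is known to be either point identified or almost unrestricted. The tests in this result have polynomially many outcomes in $K$.

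Third, I consider accurate tests that each report one of the $K$ statuses. Closed-form expressions approximate the sharp bounds. Theorem 3 shows that improving their worst-case error by more than an absolute constant factor is NP-hard.

The analysis also corrects the binary result in the case where the test may be uninformative (Remark 1).

### 1.1 Related Literature

Thibodeau (1981) and Emerson et al. (2018) bound test performance under dependent errors. Obradović (2024) obtains the sharp joint set and the prevalence bounds that motivate this paper. Obradović and Ziegler (2026) use that set to study dilation. They mention general finite supports but work with binary variables.

Cross and Manski (2002) describe the regressions compatible with two overlapping margins through distributions stacked in a chosen order. Kallus, Mao and Zhou (2022) and Polo et al. (2024) bound performance measures in related settings. Fan et al. (2025) characterize identified sets in general moment models with combined data through optimal transport. Proposition 1 applies these ideas and serves as a tool. The contributions of this paper are the converse in Theorem 1 and the lower bounds in Theorems 2 and 3.

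Molinari (2008) studies prevalence when the misclassification matrix lies in a given set, and shows that the identified set can be disconnected. In interval analysis, the criterion of Oettli and Prager (1964) implies convexity of solution sets within each orthant. Rohn and Kreinovich (1995) prove that exact bounds are NP-hard. Alefeld, Kreinovich and Mayer (1998) obtain arbitrary semialgebraic sets as projections of solution sets when coefficients obey general linear dependencies. Here the admissible matrices cannot be chosen freely, because a performance study must generate them. Lemma 1 shows that such studies can express inequalities modeled on the Oettli–Prager criterion. To my knowledge, the resulting characterization and the factorial lower bound are new.

In machine learning, the extrapolation assumption is called label shift (Lipton, Wang and Smola, 2018). Li, Han and Ma (2026) propagate entrywise uncertainty about the confusion matrix by linear programming. Entrywise bounds give convex sets because prevalences are nonnegative. The difficulties found below come from the joint restrictions that sharpness requires.

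Section 2 characterizes the identified sets. Section 3 studies their computation, and Section 4 treats accurate tests. Section 5 concludes. Appendix A contains the basic construction, and Appendix B contains the remaining proofs.

## 2 Identification

Let $y\in\{1,\dots,K\}$, with $K\ge2$, be the health status. The index result $t$ and the reference result $r$ take values in finite sets $T$ and $R$. The performance study reveals $P(t,r)$. Screening reveals the distribution $Q(t)$ in a second population. The parameter of interest is the vector $q$ with entries $q_a=Q(y=a)$, which lies in the probability simplex $\Delta$. All vectors are rows, and $Q$ also denotes the vector $(Q(t))_{t\in T}$.

### 2.1 Assumptions

The assumptions are the $K$-status versions of those in Obradović (2024).

**Assumption 1** (Reference Performance). *The matrix $P(r\mid y)$ is known and has rank $K$.*

Hence $P(r)$ identifies the study prevalences $\pi_a=P(y=a)$ and the distribution $P(r,y)$.

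**Assumption 2** (Positive Prevalence). *$\pi_a>0$ for every $a$.*

**Assumption 3** (Extrapolation). *$Q(t\mid y)=P(t\mid y)$.*

A *study* consists of $P(t,r)$, $P(r,y)$ and $Q(t)$, where the first two share a margin $P(r)$ and satisfy Assumptions 1 and 2. Each joint distribution $P(t,r,y)$ with these margins gives a performance matrix $\Theta_{at}=P(t\mid y=a)$. Let $\mathcal H$ be the polytope of all such matrices. Under Assumption 3, the sharp identified set is

$$\Pi=\{q\in\Delta:\ q\Theta=Q\text{ for some }\Theta\in\mathcal H\}.$$

It is empty when the data refute the assumptions.

**Definition 1.** *A study is informative if every $\Theta\in\mathcal H$ has rank $K$. Its reference has error at most $\varepsilon$ if some function $\hat y$ satisfies $P(\hat y(r)=a\mid y=a)\ge1-\varepsilon$ for all $a$.*

In an informative study, knowledge of $\Theta$ would point identify $q$. For binary $t$ and $y$, the condition says that sensitivity and specificity cannot sum to one.

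### 2.2 Identified Set for Prevalence

For $z\in\mathbb R^K$, write $\langle z\rangle=\sum_a z_a$ and define

$$\mathcal C=\{z\in\mathbb R^K:\ z\Theta=\langle z\rangle Q\text{ for some }\Theta\in\mathcal H\}.$$

Then $\Pi=\mathcal C\cap\Delta$ and $\mathcal C=-\mathcal C$. The rows of $\Theta$ sum to one, so $z\Theta=0$ implies $\langle z\rangle=0$. A study is therefore informative if and only if

$$z\in\mathcal C\ \text{ and }\ \langle z\rangle=0\quad\Longrightarrow\quad z=0.\tag{1}$$

Let $w_a(z)=z_a/\pi_a$. A *ranking* is a permutation $\sigma$ of the statuses. For $k<K$, put

$$g_k(z)=w_{\sigma(k)}(z)-w_{\sigma(k+1)}(z),\qquad U_k=\{\sigma(1),\dots,\sigma(k)\}.$$

The cone $W_\sigma=\{z:g_k(z)\ge0\text{ for all }k\}$ contains the vectors ranked by $\sigma$. The cone of the reverse ranking is $-W_\sigma$.

For $A\subseteq T$, the sharp upper bound on $P(t\in A,y\in U)$ is a sum of Fréchet bounds,

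$$\Phi(A,U)=\sum_r\min\{P(t\in A,r),\,P(r,y\in U)\}.$$

For $z\in W_\sigma$, define

$$h_A(z)=w_{\sigma(K)}(z)P(t\in A)+\sum_{k<K}g_k(z)\Phi(A,U_k).\tag{2}$$

**Proposition 1.** *Let $z\in W_\sigma$. Then $h_A(z)=\max_{\Theta\in\mathcal H}\sum_{t\in A}(z\Theta)_t$, and the following are equivalent:*

*(i) $z\in\mathcal C$.*

*(ii) There are numbers $\mu_k(t,r)$ such that, for all $k<K$, $t$ and $r$,*

$$0\le\mu_k(t,r)\le g_k(z)P(t,r),\qquad \sum_t\mu_k(t,r)=g_k(z)P(r,y\in U_k),$$

$$\langle z\rangle Q(t)=w_{\sigma(K)}(z)P(t)+\sum_{k,r}\mu_k(t,r).$$

*(iii) $\langle z\rangle Q(t\in A)\le h_A(z)$ for all $A\subseteq T$.*

*In particular, $\mathcal C\cap W_\sigma$ is a convex polyhedral cone.*

**Remark 1.** Let $t,r,y\in\{0,1\}$, and let $\theta_1$ and $\theta_0$ be sensitivity and specificity. Proposition 3 of Obradović (2024) reports $[0,1]$ as the sharp set whenever $\theta_1+\theta_0=1$ is compatible with the performance study. That set is valid, but it is sharp only if $Q(t=1)=P(t=1)$. Indeed,

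$$Q(t=1)-P(t=1)=\big(Q(y=1)-P(y=1)\big)(\theta_1+\theta_0-1),$$

so any change in the positivity rate excludes a neighborhood of the study prevalence. The informative case of that proposition is unaffected.

**Example 1.** Let a binary reference have sensitivity and specificity $0.9$. Suppose each concordant cell of $P(t,r)$ has probability $0.3$ and each discordant cell has probability $0.2$. Then $\theta_1=\theta_0\in[0.5,0.7]$, and $Q(t=1)=0.68$ gives the sharp set $[0.95,1]$. If all four cells instead have probability $0.25$, then $\theta_1=\theta_0\in[0.4,0.6]$. In that case $Q(t=1)=0.55$ gives $[0,0.25]\cup[0.75,1]$.

### 2.3 All Possible Identified Sets

Call $x,x'\in\Delta$ *similarly ranked* if both lie in some $W_\sigma$. Call them *oppositely ranked* if $x\in W_\sigma$ and $x'\in-W_\sigma$ for some $\sigma$. Consider two conditions on a set $X\subseteq\Delta$.

- **(C1)** If $x,x'\in X$ are similarly ranked, the segment between them lies in $X$.
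- **(C2)** If $x,x'\in X$ are oppositely ranked, every point $x+\beta(x-x')$ of $\Delta$ with $\beta\ge0$ lies in $X$.

**Theorem 1.** *Fix $K\ge2$, a positive $\pi\in\Delta$ and $X\subseteq\Delta$. Allow $T$ and $R$ to be any finite sets.*

*(a) $X$ is the identified set of a study with prevalence $\pi$ if and only if it is a finite union of polytopes satisfying (C1) and (C2).*

*(b) $X$ is the identified set of an informative study with prevalence $\pi$ if and only if it is a finite union of polytopes, satisfies (C1), and contains no two distinct oppositely ranked points.*

*In both parts, the reference can be chosen to have error at most any given $\varepsilon>0$.*

The construction produces $X$ exactly and adds no auxiliary statuses. Any further restriction on the shape of the identified set therefore requires further restrictions on the tests.

**Corollary 1.** *In the setting of Theorem 1, the largest possible number of connected components of $\Pi$ is $K!$. Among informative studies it is $K!/2$. Moreover, every union of faces of $\Delta$ is the identified set of some study.*

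**Example 2.** Let $K=3$ and let $\pi$ be uniform. Some informative study, with a reference that is correct at least $99.9\%$ of the time, has

$$\Pi=\left\{\left(\tfrac12,\tfrac13,\tfrac16\right),\ \left(\tfrac16,\tfrac12,\tfrac13\right),\ \left(\tfrac13,\tfrac16,\tfrac12\right)\right\}.$$

The data determine the three prevalence values exactly, yet any status could be the most common one.

## 3 Computing the Bounds

Suppose the probabilities defining a study are rational and occupy $L$ bits in total. Proposition 1(ii) reduces the problem within each ranking to a linear program of polynomial size. The question is whether the search over rankings can be avoided.

The Strong Exponential Time Hypothesis (SETH) originates with Impagliazzo and Paturi (2001). It states that for every $\zeta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\zeta)N})$.

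**Theorem 2.** *(a) In time $K!\,L^{O(1)}$, one can decide whether $\Pi$ is empty and otherwise compute the sharp bounds on every $q_a$.*

*(b) Fix rational $\delta,\varepsilon\in(0,1)$. Consider informative studies with arbitrary finite $T$ and $R$, uniform $\pi$ and reference error at most $\varepsilon$, for which one of the following holds:*

- *(I) $\Pi$ is a single point, at which $q_1=0$;*
- *(II) the identified set for $q_1$ contains $[0,1-\delta]$.*

*Deciding which holds is NP-hard. Under SETH, it cannot be done in time $(K!)^{1-\zeta}L^{O(1)}$ for any $\zeta>0$.*

A common response to a hard identification problem is to report valid bounds that need not be sharp. The theorem limits this response. Under SETH, any valid method running in time $(K!)^{1-\zeta}L^{O(1)}$ must report an interval containing $[0,1-\delta]$ for some study in which prevalence is point identified.

## 4 Accurate Tests

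The index tests constructed so far have many outcomes and can be weak. This section considers tests that report a status and are usually right. Let $d_t=Q(t)-P(t)$.

**Definition 2.** *Let $\varepsilon\in(0,1/4]$ and $\tau\in(0,1]$. An $(\varepsilon,\tau)$-study has $T=R=\{1,\dots,K\}$, $\Pi\ne\emptyset$, $\|d\|_1\le2\tau$, and*

$$P(r=a\mid y=a)\ge1-\varepsilon,\qquad\Theta_{aa}\ge1-\varepsilon\qquad\text{for all }a\text{ and all }\Theta\in\mathcal H.$$

*It is interior if $Q\Theta^{-1}\in\Delta$ for all $\Theta\in\mathcal H$.*

The inverses exist by diagonal dominance. In an interior study, the screening data refute none of the matrices left open by the performance study. Using (2), define

$$\tilde q_a^L=\pi_a+2d_a-h_{\{a\}}(d),\qquad\tilde q_a^U=\pi_a+2d_a+h_{\{a\}}(-d).$$

**Proposition 2.** *In an $(\varepsilon,\tau)$-study, both sharp bounds on $q_a$ are within $4\varepsilon\tau$ of $\pi_a+d_a$. Every $q\in\Pi$ satisfies*

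$$\tilde q_a^L-8\varepsilon^2\tau\le q_a\le\tilde q_a^U+8\varepsilon^2\tau.$$

*If the study is interior, the sharp bounds are within $8\varepsilon^2\tau$ of $\tilde q_a^L$ and $\tilde q_a^U$, respectively.*

These errors do not depend on $K$. The expressions come from the first two terms of a series for $\Theta^{-1}$, so one might expect that using more terms gives any desired accuracy at modest cost. The next result rules this out.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all fixed rational $\varepsilon\in(0,1/4]$ and $\tau\in(0,1]$, with $K$ part of the input, it is NP-hard to approximate the sharp upper bound on a given $q_a$:*

*(a) within $c\,\varepsilon\tau$ over $(\varepsilon,\tau)$-studies;*

*(b) within $c\,\varepsilon^2\tau$ over interior $(\varepsilon,\tau)$-studies.*

Unless $\mathrm P=\mathrm{NP}$, Proposition 2 thus attains the best polynomial-time error in both classes, up to a constant factor.

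## 5 Concluding Remarks

Sharp prevalence bounds extend from two statuses to $K$ through a search over rankings. For tests with unrestricted finite outcome sets, each ranking can contribute its own component, and under SETH the factorial cost of the search is unavoidable. For accurate tests with $K$ outcomes, closed-form approximations have the best order of error available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

The lower bounds concern worst cases, and the constant in Theorem 3 is small. Exact computation remains practical for small $K$. Whether the factorial lower bound persists when both tests have only $K$ outcomes is left open.

## Appendix A: Auxiliary Results

**Lemma 1.** *Fix a positive $\pi\in\Delta$ and $\varepsilon>0$. For $j=1,\dots,J$, let $\ell^j\in\mathbb R^K$, and let $c^j_{ab}=c^j_{ba}\ge0$ for $a\ne b$. There is a study with prevalence $\pi$ and reference error at most $\varepsilon$ whose cone $\mathcal C$ is the solution set of*

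$$|\ell^j\cdot z|\le\sum_{a<b}c^j_{ab}\,|w_a(z)-w_b(z)|,\qquad j=1,\dots,J.\tag{A.1}$$

*It has $|T|=2J$ and $|R|\le JK^2$. For rational inputs it can be constructed in polynomial time.*

*Proof.* Choose $\rho>0$ such that, for all $j$ and $a$,

$$\rho\sum_{b\ne a}c^j_{ab}\le\pi_a\min\{\varepsilon,\tfrac12\},\qquad\rho|\ell^j_a|\le\tfrac12.$$

Put $n^j_a=\pi_a-\rho\sum_{b\ne a}c^j_{ab}$. The index outcomes are $(j,+)$ and $(j,-)$, and $Q$ is uniform on them. There are two kinds of reference outcome. Each weight below is divided by $J$ to give a probability.

- At $r=(j,a)$, status $a$ has weight $n^j_a$ and no other status occurs. The results $t=(j,\pm)$ have weights $(n^j_a\pm\rho\pi_a\ell^j_a)/2$.
- At $r=(j,\{a,b\})$, the statuses $a$ and $b$ each have weight $\rho c^j_{ab}$. The results $t=(j,\pm)$ each have the same weight.

All weights are nonnegative and $P(y=a)=\pi_a$. Outcomes of the first kind reveal $y$, and each has positive probability. They give rank $K$ and reference error at most $\varepsilon$.

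The only freedom in $P(t,r,y)$ is one $2\times2$ table at each outcome of the second kind. For some $x^j_{ab}\in[-1,1]$, this table puts weight $\rho c^j_{ab}(1+x^j_{ab})/2$ on each of $(+,a)$ and $(-,b)$. It puts weight $\rho c^j_{ab}(1-x^j_{ab})/2$ on each of the other two cells. The parameters $x^j_{ab}$ vary independently.

Since $(z\Theta)_t=\sum_aw_a(z)P(t,y=a)$,

$$(z\Theta)_{(j,+)}+(z\Theta)_{(j,-)}=\frac{\langle z\rangle}J,$$

$$(z\Theta)_{(j,+)}-(z\Theta)_{(j,-)}=\frac\rho J\Big[\ell^j\cdot z+\sum_{a<b}c^j_{ab}x^j_{ab}\big(w_a(z)-w_b(z)\big)\Big].$$

Thus $z\in\mathcal C$ exactly when every bracket can be made zero, which is (A.1). ∎

## Appendix B: Proofs

### Proof of Proposition 1

Summation by parts gives, for every compatible joint distribution,

$$(z\Theta)_t=w_{\sigma(K)}(z)P(t)+\sum_{k<K}g_k(z)P(t,y\in U_k).\tag{B.1}$$

Since $g_k(z)\ge0$, it follows that $\sum_{t\in A}(z\Theta)_t\le h_A(z)$.

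Fix any ordering of $T$. Conditional on each $r$, generate $t$ and $y$ from one uniform variable by their quantile functions, listing $T$ in the fixed order and the statuses in the order $\sigma$. Then $P(t\in A,y\in U_k)=\Phi(A,U_k)$ for every $k$ and every initial segment $A$ of $T$. The resulting $\Theta$ attains $h_A(z)$ for all these $A$ at once. This proves the formula for the maximum.

For (i)⇒(ii), set $\mu_k(t,r)=g_k(z)P(t,r,y\in U_k)$ and use (B.1).

For (ii)⇒(iii), note that $\sum_{t\in A}\mu_k(t,r)\le g_k(z)\min\{P(t\in A,r),P(r,y\in U_k)\}$, and sum over $k$ and $r$.

For (iii)⇒(i), take $f\in\mathbb R^T$ and order $T$ by decreasing $f$. Then $f$ is a constant plus a nonnegative combination of indicators of initial segments. For the $\Theta$ just constructed, $z\Theta$ has at least as much mass as $\langle z\rangle Q$ on every initial segment, and the two have the same total. Hence $z\Theta\cdot f\ge\langle z\rangle Q\cdot f$. No hyperplane strictly separates $\langle z\rangle Q$ from the compact convex set $\{z\Theta:\Theta\in\mathcal H\}$, so it belongs to that set. ∎

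### Proof of Theorem 1

**Claim 1.** *The conditions are necessary.*

By Proposition 1, each $\Pi\cap W_\sigma$ is a polytope. This gives the finite union and (C1).

Let $x\in\Pi\cap W_\sigma$ and $x'\in\Pi\cap(-W_\sigma)$. Both $x$ and $-x'$ lie in the convex cone $\mathcal C\cap W_\sigma$. So does $(1+\beta)x-\beta x'$ for $\beta\ge0$, which gives (C2). The cone also contains $x-x'$, whose entries sum to zero. In an informative study, (1) forces $x=x'$.

**Claim 2.** *The conditions in (a) are sufficient.*

Each $X_\sigma=X\cap W_\sigma$ is convex and is a finite union of polytopes. It is therefore a polytope, possibly empty. Let $\mathcal V$ be the finite set of all vertices of these polytopes. Define

$$C_\sigma=\operatorname{cone}(X\cap W_\sigma)-\operatorname{cone}\big(X\cap(-W_\sigma)\big),$$

with $\operatorname{cone}(\emptyset)=\{0\}$. Every element of $C_\sigma$ has the form

$$\alpha x-\beta x',\qquad\alpha,\beta\ge0,\quad x\in X\cap W_\sigma,\quad x'\in X\cap(-W_\sigma),\tag{B.2}$$

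where a term is omitted, with coefficient zero, if its set is empty. If such an element lies in $\Delta$, then $\alpha=1+\beta$. Thus (C2) gives $C_\sigma\cap\Delta\subseteq X$.

The cone $C_\sigma$ is finitely generated, so it is the solution set of finitely many homogeneous linear inequalities $\varphi(z)\ge0$. For every $\sigma$ and every such $\varphi$, impose

$$\Big|\varphi(z)-M\sum_kg_k(z)\Big|\le M\sum_k|g_k(z)|,\tag{B.3}$$

where the $g_k$ are those of $\sigma$ and $M>0$ is chosen below. This system has the form (A.1). Let $\mathcal C$ and $\Pi$ belong to the study supplied by Lemma 1. In terms of positive and negative parts, (B.3) reads

$$-2M\sum_kg_k(z)^-\ \le\ \varphi(z)\ \le\ 2M\sum_kg_k(z)^+.\tag{B.4}$$

On $W_\sigma$, the left inequality is $\varphi(z)\ge0$. Hence

$$\mathcal C\cap W_\sigma\subseteq C_\sigma.\tag{B.5}$$

The cones $W_\sigma$ cover $\mathbb R^K$, so $\Pi\subseteq X$.

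For the reverse inclusion, fix $v\in\mathcal V$ and one constraint (B.4).

- If $v\in W_\sigma$, then $v\in C_\sigma$ and the left inequality holds. Otherwise some $g_k(v)<0$, and it holds for all large $M$.
- If $v\in-W_\sigma$, then $-v\in C_\sigma$, so $\varphi(v)\le0$ and the right inequality holds. Otherwise some $g_k(v)>0$, and it holds for all large $M$.

There are finitely many vertices and constraints, so one $M$ gives $\mathcal V\subseteq\Pi$. By Proposition 1, $\Pi\cap W_\sigma$ is convex. It contains the vertices of $X_\sigma$, and therefore all of $X_\sigma$. Hence $\Pi=X$. Lemma 1 gives the bound on reference error.

**Claim 3.** *The conditions in (b) are sufficient.*

They imply (C2), so Claim 2 applies. Suppose $z\in\mathcal C$ and $\langle z\rangle=0$. By (B.5), $z$ has the form (B.2) for some $\sigma$, with $\alpha=\beta$. If this coefficient is positive, $x$ and $x'$ are oppositely ranked points of $X$, so they coincide. In either case $z=0$, which verifies (1). ∎

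### Proof of Corollary 1

The set $\Pi$ is a union of $K!$ convex sets. In an informative study, the sets for a ranking and its reverse cannot both be nonempty unless they are the same single point. This gives the two upper bounds.

For each $\sigma$, define $x^\sigma\in\Delta$ by $x^\sigma_{\sigma(k)}\propto(K-k)\pi_{\sigma(k)}$. It belongs to exactly one ranking cone, so the set of these $K!$ points satisfies (C1). Let $\sigma'$ be the reverse of $\sigma$. For $\beta>0$, coordinate $\sigma(K)$ of $x^\sigma+\beta(x^\sigma-x^{\sigma'})$ is negative. Thus (C2) holds and Theorem 1(a) applies. Keeping one point from each reversed pair gives $K!/2$ points to which Theorem 1(b) applies.

Finally, similarly ranked points of $\Delta$ have nested supports. Any point $x+\beta(x-x')\in\Delta$ with $\beta\ge0$ vanishes wherever $x$ does. Every union of faces therefore satisfies (C1) and (C2). ∎

### Proof of Theorem 2

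For (a), optimize $q_a$ subject to $q\in\Delta\cap W_\sigma$ and Proposition 1(ii), for each $\sigma$. These are linear programs in $(q,\mu)$ of size polynomial in $L$.

For (b), I group Boolean variables into blocks of logarithmic size, a standard device for superexponential lower bounds (Lokshtanov, Marx and Saurabh, 2018). Fix $k\ge3$ and take a $k$-CNF formula in $N$ variables, with $N$ large and no repeated clauses. Put

$$b=\Big\lfloor\log_2\frac N{(\log_2N)^2}\Big\rfloor,\qquad n=\lceil N/b\rceil,\qquad H=2^{b+1}-2,\qquad K=n+H+4.$$

Divide the variables into $n$ blocks of size $b$, padding the last block with unused variables. Identify the $2^b$ assignments of a block with the even integers in $[0,H]$.

Name the $K$ coordinates of $z$ as $z_1,z_2,z_3,p_0,\dots,p_H,x_1,\dots,x_n$. Let $\eta=\delta/(2KH)$ and impose

$$z_2=\tfrac\delta2\langle z\rangle,\qquad p_h=h\eta z_1\quad(0\le h\le H),\tag{B.6}$$

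$$|z_1|\le\tfrac2\delta|z_2-p_0|,\tag{B.7}$$

$$|2x_i-p_H|\le|p_H-p_0|\quad\text{for all }i,\tag{B.8}$$

$$|\eta z_1|\le|x_i-p_h|\quad\text{for all }i\text{ and all odd }h.\tag{B.9}$$

For each clause, let $I$ be the set of blocks it meets. For every assignment $(h_i)_{i\in I}$ of these blocks that falsifies the clause, also impose

$$|\eta z_1|\le\sum_{i\in I}|x_i-p_{h_i}|.\tag{B.10}$$

With uniform $\pi$, we have $w_a(z)=Kz_a$. Every constraint therefore has the form (A.1), an equality being the case with zero right side. Apply Lemma 1. Each clause contributes at most $2^{bk}\le N^k$ constraints. For fixed $k$, the study thus has size polynomial in $N$ and is constructed in polynomial time.

**Claim 4.** *The study is informative.*

Let $z\in\mathcal C$ with $\langle z\rangle=0$. Then (B.6) gives $z_2=p_0=0$, and (B.7) gives $z_1=0$. All $p_h$ vanish by (B.6), and all $x_i$ vanish by (B.8). The remaining coordinate $z_3$ vanishes because the entries sum to zero. This verifies (1).

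**Claim 5.** *An unsatisfiable formula gives (I), and a satisfiable formula gives (II).*

Let $z\in\Pi$. If $z_1=0$, all $p_h$ and $x_i$ vanish, while $z_2=\delta/2$ and $z_3=1-\delta/2$. This point always satisfies the constraints.

If $z_1>0$, then (B.8) places $x_i/(\eta z_1)$ in $[0,H]$. By (B.9), its distance from every odd integer in that interval is at least one. It is therefore an even integer and encodes an assignment of block $i$. If these assignments falsified a clause, the right side of one constraint (B.10) would be zero. Hence the formula is satisfiable. This proves the first assertion.

Conversely, let $(h_i)$ encode a satisfying assignment and take any $z_1\in[0,1-\delta]$. Set $z_2=\delta/2$, $p_h=h\eta z_1$ and $x_i=p_{h_i}$. The $p_h$ and $x_i$ sum to at most $KH\eta=\delta/2$, so some $z_3\ge0$ completes a point of $\Delta$. Constraints (B.6)–(B.9) hold. Each falsifying assignment differs from $(h_i)$ on some block, which contributes at least $2\eta z_1$ to (B.10). This proves the second assertion.

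Taking $k=3$ proves NP-hardness. Finally, $K=(1+o(1))N/\log_2N$, so

$$K!\le N^K=2^{(1+o(1))N}.$$

An algorithm with running time $(K!)^{1-\zeta}L^{O(1)}$, where $0<\zeta<1$, would decide $k$-CNF satisfiability in time $O(2^{(1-\zeta/2)N})$ for every fixed $k$. This contradicts SETH. ∎

### Proof of Proposition 2

For $\Theta\in\mathcal H$, put $E=\Theta-I$ and $q(\Theta)=Q\Theta^{-1}$. Since $\pi\Theta$ is the vector $(P(t))_t$,

$$q(\Theta)=\pi+d\Theta^{-1}=\pi+\sum_{k\ge0}d(-E)^k.\tag{B.11}$$

Each row of $E$ sums to zero and has $\ell_1$ norm at most $2\varepsilon$. Thus $dE^k$ sums to zero and has $\ell_1$ norm at most $2\tau(2\varepsilon)^k$. Each of its coordinates is at most half that size. Since $2\varepsilon\le1/2$,

$$\Big|\sum_{k\ge m}\big(d(-E)^k\big)_a\Big|\le2\tau(2\varepsilon)^m.\tag{B.12}$$

The case $m=1$ proves the first assertion. The case $m=2$ places $q(\Theta)_a$ within $8\varepsilon^2\tau$ of $\pi_a+2d_a-(d\Theta)_a$. By Proposition 1, the range of this expression over $\mathcal H$ is $[\tilde q_a^L,\tilde q_a^U]$. The remaining assertions follow because $\Pi\subseteq\{q(\Theta):\Theta\in\mathcal H\}$, with equality in an interior study. ∎

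### Proof of Theorem 3

I use the theorem of Petrank (1994) on three-dimensional matching with bounded occurrences. There are constants $D\ge4$ and $\gamma\in(0,1]$ for which the following problem is NP-hard. The input is a family of triples from a set of $N$ elements, with each element in at most $D$ triples. One must distinguish two cases:

- *Yes:* some pairwise disjoint triples cover all elements.
- *No:* any pairwise disjoint triples cover at most $(1-\gamma)N$ elements.

We may take $D$ to be an integer and $\gamma$ to be rational. We may also assume that every element lies in a triple, since otherwise the answer is immediate.

**Construction.** Put

$$u=\frac{\gamma\varepsilon}{100D^3},\qquad\lambda=\frac\tau{2(7+D)},\qquad\beta=\frac\gamma{25}.$$

Let $\kappa=\lambda u^3$ for part (a) and $\kappa=1$ for part (b). There are five statuses $\mathsf A,\mathsf B,\mathsf C,\mathsf F,\mathsf G$, one status for each triple $e$, and two statuses $i',i''$ for each element $i$. The table gives $P(r,y)$ and $P(t,r)$ up to a common normalizing constant $Z$. "Rest" makes the two totals in a row equal.

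| $r$ | Weights of $y$ | Weights of $t$ |
|---|---|---|
| $\mathsf A$ | $(1-u)N$ on $\mathsf A$ | all on $\mathsf A$ |
| $\mathsf B$ | $(1-4u)N$ on $\mathsf B$ | all on $\mathsf B$ |
| $\mathsf C$ | $\kappa N$ on $\mathsf C$ | all on $\mathsf C$ |
| $\mathsf F$ | $N$ on $\mathsf F$ | $uN$ on $\mathsf C$, rest on $\mathsf F$ |
| $\mathsf G$ | $N$ on $\mathsf G$, $4uN$ on $\mathsf B$ | $4uN$ on $\mathsf F$, rest on $\mathsf G$ |
| $e$ | $1-3u$ on $e$ | all on $e$ |
| $i'$ | $1$ on $i'$, $u$ on $\mathsf A$ | $u$ on each $e\ni i$, rest on $i'$ |
| $i''$ | $1$ on $i''$, $u$ on each $e\ni i$ | $u$ on $\mathsf C$, rest on $i''$ |

The total weight $\nu_a$ of status $a$ is $N$ for $\mathsf A,\mathsf B,\mathsf F,\mathsf G$, is $\kappa N$ for $\mathsf C$, and is $1$ otherwise. Thus $N\le Z\le(7+D)N$.

Define $Q$ by $d_{\mathsf A}=\lambda$, $d_{\mathsf B}=-\lambda$ and $d_a=0$ elsewhere. It is a distribution because $P(t=\mathsf B)=(1-4u)N/Z\ge\lambda$.

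A compatible joint distribution is determined by the following weights:

- $ux_{ie}$ on $(t,r,y)=(e,i',\mathsf A)$, for $i\in e$;
- $u\tilde x_{ie}$ on $(t,r,y)=(\mathsf C,i'',e)$, for $i\in e$;
- $suN$ on $(t,r,y)=(\mathsf F,\mathsf G,\mathsf B)$.

The margins determine all other cells. Because $Du\le1$, all cells are nonnegative exactly when

$$x,\tilde x\ge0,\qquad\sum_{e\ni i}x_{ie}\le1,\quad\sum_{e\ni i}\tilde x_{ie}\le1\quad\text{for all }i,\qquad0\le s\le4.\tag{B.13}$$

For every such choice, both tests have error at most $Du\le\varepsilon$ under every status. In particular, Assumption 1 holds by diagonal dominance. Define

$$V(x,\tilde x)=\frac1N\sum_e\Big(\sum_{i\in e}x_{ie}\Big)\Big(\sum_{i\in e}\tilde x_{ie}\Big),$$

and let $V^*$ be its maximum over (B.13).

**Claim 6.** *Always $1\le V^*\le3$. In the Yes case $V^*=3$, and in the No case $V^*\le3-\gamma$.*

By the Cauchy–Schwarz inequality, $V^*=\max_xV(x,x)$. This function is convex, so the maximum occurs at a vertex, where each element is assigned to at most one triple. If $n_e$ elements are assigned to $e$, then $NV=\sum_en_e^2$. Each assigned element contributes its triple's count $n_e\in\{1,2,3\}$. Assigning all elements gives $V\ge1$, and a perfect matching gives $V=3$. The triples with $n_e=3$ are disjoint. In the No case, at least $\gamma N$ elements therefore contribute at most $2$.

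**Claim 7.** *For every $\Theta\in\mathcal H$, the vector $q=Q\Theta^{-1}$ satisfies*

$$q_{\mathsf F}=\pi_{\mathsf F}+\lambda u(s+\xi_1),\qquad q_{\mathsf C}=\pi_{\mathsf C}+\lambda u^2(V-s+\xi_2),\qquad|\xi_1|,|\xi_2|\le\beta.$$

The relevant entries of $E=\Theta-I$ are

$$E_{\mathsf Ae}=\frac uN\sum_{i\in e}x_{ie},\qquad E_{e\mathsf C}=u\sum_{i\in e}\tilde x_{ie},\qquad E_{\mathsf{BF}}=us,\qquad E_{\mathsf{FC}}=u.$$

Since $E_{\mathsf{AF}}=E_{\mathsf{AC}}=E_{\mathsf{BC}}=0$, we have $(dE)_{\mathsf F}=-\lambda us$ and $(dE)_{\mathsf C}=0$. Column $\mathsf C$ of $E$ is supported on $\mathsf F$, the triples and the statuses $i''$. Also $E_{\mathsf Be}=E_{\mathsf Ai''}=E_{\mathsf Bi''}=0$. Hence $(dE^2)_{\mathsf C}=\lambda u^2(V-s)$.

Now apply (B.11) and (B.12) with $(Du,\lambda)$ in place of $(\varepsilon,\tau)$. Their derivation does not require $\Pi\ne\emptyset$. This gives $|\xi_1|\le8D^2u$ and $|\xi_2|\le16D^3u$, and both are at most $\beta$.

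**Claim 8.** *For every $\Theta\in\mathcal H$, $q_a\ge0$ for all $a\ne\mathsf C$. If $\kappa=1$, then $q_{\mathsf C}\ge0$ as well.*

Let $\omega_a=(q_a-\pi_a)/\pi_a$, and let $\nu_{ab}$ be the weight of $\{y=a,t=b\}$. The equation $(q-\pi)\Theta=d$ reads

$$\sum_a\omega_a\nu_{ab}=Zd_b.$$

For $b\ne\mathsf C$, the table gives

$$\nu_{bb}\ge(1-Du)\nu_b,\qquad\sum_{a\ne b}\nu_{ab}\le Du\,\nu_b,\qquad\nu_{\mathsf Cb}=0.$$

Choose $b\ne\mathsf C$ with the largest $|\omega_b|$. Then $(1-2Du)\nu_b|\omega_b|\le Z|d_b|$. The right side vanishes unless $b\in\{\mathsf A,\mathsf B\}$, and then $\nu_b=N$. Hence $|\omega_b|\le2Z\lambda/N\le1$, which proves the first assertion.

The off-diagonal weights in column $\mathsf C$ sum to $2uN$. If $\kappa=1$, that column gives $N|\omega_{\mathsf C}|\le2uN$, which proves the second.

**Part (b).** The entries of $q$ sum to one. By Claim 8, the study is therefore an interior $(\varepsilon,\tau)$-study. By Claim 7, the sharp upper bound on $q_{\mathsf C}$ is within $\beta\lambda u^2$ of $\pi_{\mathsf C}+\lambda u^2V^*$. By Claim 6, an approximation with error at most $\gamma\lambda u^2/4$ exceeds $\pi_{\mathsf C}+\lambda u^2(3-\gamma/2)$ exactly in the Yes case.

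**Part (a).** Now $0<\pi_{\mathsf C}\le\lambda u^3\le\beta\lambda u^2$. By Claim 8, $q\in\Delta$ exactly when $q_{\mathsf C}\ge0$. By Claim 7, this requires $s\le V^*+2\beta$. It holds when $V=V^*$ and $s=V^*-\beta$, a value that lies in $[0,4]$.

Thus $\Pi\ne\emptyset$, and the study is an $(\varepsilon,\tau)$-study. The sharp upper bound on $q_{\mathsf F}$ is within $3\beta\lambda u$ of $\pi_{\mathsf F}+\lambda uV^*$. Since $3\beta+\gamma/4<\gamma/2$, an approximation with error at most $\gamma\lambda u/4$ exceeds $\pi_{\mathsf F}+\lambda u(3-\gamma/2)$ exactly in the Yes case.

Both constructions take polynomial time, so the theorem holds with

$$c=\frac{\gamma}{8(7+D)}\Big(\frac{\gamma}{100D^3}\Big)^2.\qquad∎$$
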